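\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Fq}{\overline{\mathrm{F}}}
\newcommand{\ps}{p^{\mathrm{bi}}}
\newcommand{\ls}{\lambda_{\mathrm{s}}}
\newcommand{\lr}{\lambda_{\mathrm{r}}}

\title{A Null Recurrent Phase in Gated $d$-ary Tree Algorithms with Successive Interference Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $d$-ary tree algorithm with successive interference cancellation under gated access and Poisson arrivals. We call it stable if the Markov chain of collision resolution interval lengths is positive recurrent. When the splitting probabilities are positive and have commensurable logarithms, the known conditions for stability and instability leave a gap. We prove that this gap always contains two distinct thresholds, between which the chain is null recurrent. For the splitting vector that maximises the leading term of the throughput, the thresholds are $\log 2\mp 8.24\cdot10^{-8}$, with an error below $10^{-9}$. With this vector the algorithm is therefore unstable at rate $\log 2$, and the vector is a strict local \emph{minimum} of the maximum stable throughput.
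\end{abstract}

\begin{IEEEkeywords}
random access, splitting algorithms, gated access, maximum stable throughput, null recurrence, periodic fluctuations.
\end{IEEEkeywords}

\section{Introduction}
A tree algorithm resolves a collision on a shared channel by repeatedly dividing the colliding users into $d$ random groups. The time this takes is the collision resolution interval (CRI). In the tree algorithm with successive interference cancellation (SICTA) of Yu and Giannakis \cite{YG}, the receiver shortens the CRI by subtracting decoded packets from stored signals.

Vogel, Deshpande, Stefanovi\'c and Kellerer \cite{VDSK} showed that the mean CRI length per user is asymptotically a constant plus a fluctuation. For every $d$, the reciprocal of the constant is at most $\log 2$, with equality for one splitting vector $\ps$. At $\ps$, however, the fluctuation does not vanish. The limit through which \cite[Eq.~(6)]{VDSK} expresses the maximum stable throughput (MST) thus fails to exist at the optimiser. This raises the question that we answer here: \emph{does SICTA with the vector $\ps$ sustain all arrival rates below $\log 2$, and is $\ps$ the best choice for stability?} Both answers are negative.

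Section \ref{sec:results} defines the model and states the theorems. Section \ref{sec:background} explains the mechanism and reviews earlier work. The proofs are in Section \ref{sec:analysis}, and Section \ref{sec:conclusion} lists what remains open.

\subsection{Overview of our contributions}
The classical analysis of gated access \cite{Massey,MF} gives stability below a rate $\lambda_-$ and instability above a rate $\lambda_+$. These rates come from the extreme values of the fluctuation. We show that whenever they differ, neither is sharp, and that no single threshold replaces them. Positive recurrence is lost at a rate $\ls$ and recurrence at a rate $\lr$, with
\[
\lambda_-<\ls<\lr<\lambda_+ .
\]
This holds for every $d$ and requires no smallness of the fluctuation.

For $\ps$ we compute both thresholds to within $10^{-9}$. For comparison, $\lambda_+-\lambda_-\approx1.5\cdot10^{-6}$. The computation also gives the two thresholds of the original fair binary tree algorithm with gated access. The differences involved are too small to affect the design of a protocol. Their interest is that they change the phase diagram and reverse the local optimality of $\ps$.

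\section{Results}\label{sec:results}
\subsection{A mathematical model for gated SICTA}
Throughout, $d\ge2$ and $p=(p_1,\dots,p_d)$ is a probability vector with positive entries. Set
\[
\Fq(k)=\sum_{j>k}p_j,\qquad H=-\sum_{j=1}^dp_j\log p_j,\qquad \lambda_0=\frac{H}{\sum_{k=0}^{d-2}\Fq(k)} .
\]
The vector $\ps$ has entries $\ps_j=2^{-\min\{j,d-1\}}$ and satisfies $\lambda_0(\ps)=\log2$. We call $p$ \emph{lattice} if all $\log p_j$ lie in $h\mathbb Z$ for some $h>0$. The largest such $h$ is the \emph{span}. Both $\ps$ and the uniform vector are lattice.

We use the recursion of \cite{VDSK} for the CRI length $l_n$ of $n$ users. Let $(I_1,\dots,I_d)$ be multinomial with parameters $n$ and $p$, and let $M$ be the least $k$ with $I_1+\dots+I_k\ge n-1$. Then
\begin{equation}\label{eq:rec}
l_0=l_1=1,\qquad l_n=\mathbf 1\{M<d\}+\sum_{j=1}^Ml_{I_j}\quad(n\ge2),
\end{equation}
where the groups are resolved independently. Let $Y(x)$ be the CRI length for a Poisson number of users with mean $x$. Write $L(x)$ and $v(x)$ for its mean and variance.

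Packets arrive as a Poisson process of rate $\lambda>0$. Under gated access, those arriving during one CRI are resolved in the next. The successive CRI lengths form a Markov chain $X=X^\lambda$ on $\{1,2,\dots\}$ with
\[
\P(X_{t+1}=j\mid X_t=n)=\P(Y(\lambda n)=j).
\]
Unless stated otherwise $X_0=1$, and $\tau$ is the return time to $1$. Define
\[
\ls=\sup\{\lambda: X^\lambda\text{ is positive recurrent}\},\qquad \lr=\sup\{\lambda: X^\lambda\text{ is recurrent}\}.
\]
We call $\ls$ the MST. Finally, put
\[
1/\lambda_-=\limsup_{x\to\infty}L(x)/x,\qquad 1/\lambda_+=\liminf_{x\to\infty}L(x)/x .
\]

\subsection{Main results}
\begin{theorem}\label{thm1}
Let $d\ge2$ and let $p$ have positive entries.
\begin{enumerate}
\item The chain is positive recurrent for $\lambda<\ls$, null recurrent for $\ls<\lambda<\lr$, and transient for $\lambda>\lr$.
\item If $p$ is not lattice, then $\lambda_-=\ls=\lr=\lambda_+=\lambda_0$.
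\item If $p$ is lattice, then $\lambda_-<\ls<\lr<\lambda_+$.
\item If $p$ is lattice and $\lambda_-<\lambda<\lambda_+$, then $\E[\tau^q]=\infty$ for some finite $q$, and $X_t=O(\log t)$ almost surely.
\end{enumerate}
\end{theorem}
The first statement is a consequence of monotonicity, and the second is the classical criterion. They are proved together with the fourth in Lemma \ref{lem:first}. The main statement is the third, which follows from Corollary \ref{cor:outer} and Proposition \ref{prop:gap}.

\begin{theorem}\label{thm2}
Let $d\ge2$, and set
\[
\kappa=\frac{2|\Gamma(1+\ii\omega)|}{1+\omega^2}=1.188\ldots\cdot10^{-7},\qquad\text{where }\omega=\frac{2\pi}{\log2}.
\]
\begin{enumerate}
\item For $p=\ps$,
\[
|\ls-(1-\kappa)\log2|<10^{-9}\qquad\text{and}\qquad|\lr-(1+\kappa)\log2|<10^{-9}.
\]
In particular, the chain is null recurrent at $\lambda=\log2$.
\item As $p\to\ps$ with $p\ne\ps$, we have $\ls(p)\to\log2$. Hence $\ps$ is a strict local minimum of the MST.
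\item For $d=2$, the supremum of the MST over $p$ is $\log2$, and it is not attained.
\end{enumerate}
\end{theorem}
Statement 1 is proved in Section \ref{sec:numbers}, and the others in Section \ref{sec:opt}. As an example, $p=(0.4999,0.5001)$ is not lattice, because $3$ divides $5001$ but neither $4999$ nor $10^4$. Its MST is $H=0.69314716\ldots$, which exceeds the MST of the fair coin.

Table \ref{tab} collects the numerical values. Its second row concerns the standard tree algorithm (STA), which uses no cancellation; see Corollary \ref{cor:sta}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Algorithm & $\lambda_-$ & $\ls$ & $\lr$ & $\lambda_+$\\ \hline
SICTA with $\ps$, any $d$ & 0.693146429 & 0.693147098 & 0.693147263 & 0.693147932\\ \hline
Fair binary STA & 0.346573215 & 0.346573549 & 0.346573631 & 0.346573966\\ \hline
\end{tabular}
\caption{Thresholds for gated access, each to within $10^{-9}$. The two middle columns are new.}
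\label{tab}
\end{table}

\section{Background}\label{sec:background}
\subsection{Gated Access and Fluctuations}
This subsection is heuristic and is not used in the proofs. For lattice $p$, a step of the chain from a large state $n$ has mean about $nb(n)$ and variance about $ns(n)$, where $b$ and $s$ are periodic in $\log n$. If $\lambda_-<\lambda<\lambda_+$, then $b$ changes sign in every period. The chain therefore moves among infinitely many wells, whose positions and depths grow geometrically.

A diffusion with these coefficients has the potential $\phi(x)=-\int_0^x2b/s$. It is positive recurrent if $\phi$ tends to $+\infty$ linearly, and transient if $\phi$ tends to $-\infty$ linearly. Since $b/s$ is periodic in $\log x$, integration does not average it out, and $\phi(x)/x$ still oscillates. For an interval of rates this ratio takes both signs, which gives null recurrence. Integration divides the first harmonic by $1+\ii\omega$. This explains why, for $\ps$, the interval $(\ls,\lr)$ is about $9.12$ times shorter than $(\lambda_-,\lambda_+)$.

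\subsection{Related work}
Tree algorithms go back to Capetanakis \cite{Cap} and Tsybakov and Mikhailov \cite{TM}. The sufficient conditions $\lambda<\lambda_-$ and $\lambda>\lambda_+$, usually written in terms of $\E[l_n]/n$, are due to Massey \cite{Massey} and Mathys and Flajolet \cite{MF}. They remain the conditions in use, for instance for SICTA with multi-packet reception in \cite[Sec.~V-A]{SDGK}. We know of no earlier classification of the chain between these two rates. The optimality of $\ps$ was suggested by simulations in \cite{DSGK}. The optimality theorem of \cite{VDSK} concerns $\lambda_0$ and is not contradicted by our results. Free access leads to a different chain, whose threshold is characterised in \cite{MR10} for algorithms without cancellation.

Several of our tools are borrowed. The renewal argument in Lemma \ref{lem:asym} follows \cite{MR05,Janson}. The expansion of the mean is essentially that of \cite{MF,VDSK}, and the variance in the binary case is classical \cite{RJ}. Test functions modelled on the scale function of a diffusion are standard for near-critical chains \cite{Kersting,DKW}. There the drift is $o(n)$, whereas here it has order $n$ and changes sign. Expressing hitting probabilities through spanning forests, as in Proposition \ref{prop:gap}, is familiar from Freidlin--Wentzell theory \cite{FW} and from Wilson's algorithm \cite{Wilson}.

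\section{Analysis}\label{sec:analysis}
\subsection{A counting formula}
Give each user an independent sequence of i.i.d.\ letters with law $p$, recording its successive choices. For a finite word $w$ and $0\le k\le d-2$, the \emph{cell} $J=(w,k)$ consists of the sequences that begin with $w$ and whose next letter exceeds $k$. Its probability is $|J|=p_w\Fq(k)$, where $p_w$ is the product of the probabilities of the letters of $w$.

The cell $(w,k)$ is the disjoint union of its two children $J_0=(w(k+1),0)$ and $J_1=(w,k+1)$, where $(w,d-1)$ is read as $(wd,0)$. The cells thus form a binary tree under inclusion, and $\sum_J|J|^2<\infty$. Let $N(J)$ be the number of users in $J$.

\begin{lemma}\label{lem:count}
The CRI length equals $1+\sum_J\mathbf 1\{N(J)\ge2\}$.
\end{lemma}
\begin{proof}
The sum is almost surely finite, and it vanishes for $n\le1$. Let $n\ge2$. The cell $(\emptyset,k)$ holds $n-I_1-\dots-I_k$ users, which is at least two exactly when $k<M$. These cells therefore contribute $M-\mathbf 1\{M=d\}$. Groups $j>M$ hold at most one user and contribute nothing. By induction on the length of the longest prefix shared by two users, the expression in the lemma equals
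\[
1+M-\mathbf 1\{M=d\}+\sum_{j\le M}(l_{I_j}-1),
\]
which is Equation \eqref{eq:rec}.
\end{proof}

We record three consequences.
\begin{itemize}
\item Adding a user cannot shorten the CRI. We may therefore take $x\mapsto Y(x)$ nondecreasing and write $X_{t+1}=Y_t(\lambda X_t)$ with independent copies $Y_t$. In this coupling $X_t$ is nondecreasing in $\lambda$ and in $X_0$.
\item For $j\ge2$, two users who both choose group $1$ exactly $j-2$ times, and then choose groups $1$ and $2$, produce a CRI of length $j$. So the chain is irreducible, and $\P(Y(x)=j)\ge c(x)p_1^{2j}$ with $c(x)>0$.
\item For $\ps$, each cell is split into halves. The law of $Y(x)$ is then the same for all $d$.
\end{itemize}

\subsection{Asymptotic Analysis}
Put $u(y)=(1+y)e^{-y}$ and $f=1-u$, so that $\P(N(J)\ge2)=f(x|J|)$ in the Poisson model. We will use
\begin{equation}\label{eq:f}
f(\alpha y)=\int_0^\alpha ty^2e^{-ty}\,dt,\qquad f(y)\le y^2/2,\qquad|\Gamma(1+\ii\xi)|^2=\frac{\pi\xi}{\sinh\pi\xi}.
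\end{equation}

\begin{lemma}\label{lem:asym}
If $p$ is not lattice, then $L(x)/x\to1/\lambda_0$ and $v(x)=O(x)$. If $p$ has span $h$ and $\omega=2\pi/h$, then $L(x)/x=G(x)+o(1)$ and $v(x)/x=W(x)+o(1)$. Here $G$ and $W$ are positive, continuous and invariant under $x\mapsto e^hx$. Moreover:
\begin{enumerate}
\item $G$ is real analytic and not constant, $xG(x)$ is increasing, and
\begin{equation}\label{eq:G}
G(x)=\frac1H\sum_{\nu\in\mathbb Z}\frac{\Gamma(1-\ii\nu\omega)}{1+\ii\nu\omega}\sum_{k=0}^{d-2}\Fq(k)^{1+\ii\nu\omega}\,x^{\ii\nu\omega}.
\end{equation}
\item If $\overline W$ is the mean of $W(e^t)$ over a period, then $|W/\overline W-1|\le2\sum_{\nu\ge1}|\Gamma(2+\ii\nu\omega)|$.
\end{enumerate}
\end{lemma}
\begin{proof}
In Lemma \ref{lem:count}, the indicators of disjoint cells are independent. For $J'\subseteq J$ their covariance is $u(x|J|)f(x|J'|)$. Hence $L(x)=1+\sum_wg_1(xp_w)$ and $v(x)=\sum_wg_2(xp_w)$, where
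\[
g_1(y)=\sum_{k=0}^{d-2}f(\Fq(k)y),\qquad g_2(y)=\sum_{k=0}^{d-2}u(\Fq(k)y)\Big(f(\Fq(k)y)+2\sum_{J\subsetneq(\emptyset,k)}f(|J|y)\Big).
\]
Both functions are positive, continuous and $O(\min\{1,y^2\})$.

For $g\in\{g_1,g_2\}$ set $\tilde g(t)=e^{-t}g(e^t)$ and $\hat g(\xi)=\int_0^\infty g(y)y^{-2-\ii\xi}dy$. Let $S_i$ be the random walk whose steps equal $-\log p_j$ with probability $p_j$. Then
\[
x^{-1}\sum_wg(xp_w)=\sum_{i\ge0}\E\,\tilde g(\log x-S_i).
\]
Since $\tilde g(t)=O(e^{-|t|})$, the key renewal theorem applies. In the non-lattice case this sum tends to $\hat g(0)/H$. In the lattice case it differs by $o(1)$ from
\begin{equation}\label{eq:per}
\frac hH\sum_{n\in\mathbb Z}\tilde g(\log x-nh),
\end{equation}
whose Fourier coefficients in $\log x$ are $\hat g(\nu\omega)/H$. This defines $G$ and $W$. As $g_1$ is increasing, so is $xG(x)$.

Equation \eqref{eq:f} gives $\hat f(\xi)=\Gamma(1-\ii\xi)/(1+\ii\xi)$. This yields $\hat g_1(0)/H=1/\lambda_0$ and Equation \eqref{eq:G}. The coefficients decay exponentially, so $G$ is analytic. By Dirichlet's approximation theorem, there is $\nu\ge1$ for which all the numbers $\Fq(k)^{\ii\nu\omega}$ have positive real part. So $G$ is not constant.

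By Equation \eqref{eq:f}, $g_2$ is a positive mixture of functions $y^2e^{-\beta y}$ and $y^3e^{-\beta y}$. Their transforms are $\Gamma(1-\ii\xi)\beta^{-1+\ii\xi}$ and $\Gamma(2-\ii\xi)\beta^{-2+\ii\xi}$. Hence $|\hat g_2(\xi)|\le|\Gamma(2+\ii\xi)|\,\hat g_2(0)$, which proves the last claim.
\end{proof}

We also need exponential moments, with explicit constants for $\ps$.

\begin{lemma}\label{lem:mgf}
There is $B=B(p)\ge4$ such that for all $x>0$ and all real $\theta$ with $|\theta|\le\theta_0:=1/(30B)$,
\[
\big|\log\E e^{\theta Y(x)}-\theta L(x)-\tfrac12\theta^2v(x)\big|\le30B^2|\theta|^3L(x).
\]
For $\ps$ one can take $B=4$.
\end{lemma}
\begin{proof}
We first choose $B$ such that, for every $x$ and every cell $J$, with $y=x|J|$,
\begin{equation}\label{eq:B}
\Sigma:=\sum_{J'\subsetneq J}f(x|J'|)\le\frac{By^2}{2(1+y)}\le-B\log u(y).
\end{equation}
The second inequality holds because $-\log u(y)=\int_0^yt/(1+t)\,dt$. For the first, let $J=(w,k)$. Then $\Sigma\le L(xp_w)-1=O(\min\{y,y^2\})$ uniformly in $J$, since $xp_w\le y/\Fq(d-2)$. For $\ps$ we have $\Sigma=\sum_{j\ge1}2^jf(2^{-j}y)$. This is at most $y^2/2$, and by Equations \eqref{eq:per} and \eqref{eq:G} it is at most $yG(y)\le1.45y$. Hence $(1+y)\Sigma\le2y^2$, and $B=4$ suffices.

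Now count only cells up to a fixed depth in the binary tree. Let $Z_J$ be the number of counted cells $J'\subseteq J$ with $N(J')\ge2$. We claim that on the complex disc $|\theta|\le r:=1/(3B)$, the function $\E e^{\theta Z_J}$ has an analytic logarithm $\psi_J$ with
\[
|\psi_J(\theta)|\le3|\theta|\,\E Z_J .
\]
This is trivial beyond the fixed depth. Let $J$ be a counted cell, assume the claim for its children, and put $\psi=\psi_{J_0}+\psi_{J_1}$. The variables $Z_{J_0}$ and $Z_{J_1}$ are independent, and both vanish if $N(J)\le1$. Therefore
\[
\E e^{\theta Z_J}=e^{\theta+\psi}-(e^\theta-1)u(y)=e^\psi(1+\zeta),\qquad\zeta=(e^\theta-1)\big(1-u(y)e^{-\psi}\big).
\]
By Equation \eqref{eq:B}, $|\psi|\le-\log u(y)$. Thus
\[
|1-u(y)e^{-\psi}|\le f(y)+u(y)\big(e^{|\psi|}-1\big)\le2f(y).
\]
As $r\le1/12$, we get $|\zeta|\le2.2|\theta|f(y)<0.19$, and so $|\log(1+\zeta)|\le3|\theta|f(y)$. This proves the claim for $J$.

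Apply the claim to the root. By Cauchy's estimate, the $n$th Taylor coefficient of its logarithm is at most $3r^{1-n}L(x)$ in modulus. For $|\theta|\le r/10$, the terms with $n\ge3$ sum to at most $\frac{10}3r^{-2}|\theta|^3L(x)$. The lemma follows by letting the depth tend to infinity, with $\theta$ real.
\end{proof}

By Chernoff's bound, for each $\epsilon>0$ there is $c>0$ such that, for large $x$,
\begin{equation}\label{eq:conc}
\P\big(|Y(x)-L(x)|>\epsilon x\big)\le e^{-cx}.
\end{equation}

\begin{lemma}\label{lem:first}
We have $\lambda_-\le\ls\le\lr\le\lambda_+$, and statements 1, 2 and 4 of Theorem \ref{thm1} hold.
\end{lemma}
\begin{proof}
In the monotone coupling, $\tau$ is nondecreasing in $\lambda$. This gives statement 1. If $\lambda<\lambda_-$, then $L(\lambda n)\le(1-c)n$ for large $n$, so the chain is positive recurrent by Foster's criterion. If $\lambda>\lambda_+$, Equation \eqref{eq:conc} shows that a step from a large state $n$ exceeds $(1+c)n$ except with exponentially small probability. The chain then grows geometrically with positive probability. This proves the inequalities, and statement 2 follows from Lemma \ref{lem:asym}.

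For statement 4, choose $x_0$ with $\lambda G(\lambda x_0)>1$ and put $R_i=\lceil x_0e^{ih}\rceil$. By monotonicity and Equation \eqref{eq:conc}, for large $i$ a step from any $n\ge R_i$ lands below $R_i$ with probability at most $e^{-cR_i}$. Also $\P(X_1\ge R_i)\ge e^{-CR_i}$. Hence $\P(\tau>\frac12e^{cR_i})\ge\frac12e^{-CR_i}$, and $\E[\tau^q]=\infty$ for $q>C/c$.

Now choose $x_0$ with $\lambda G(\lambda x_0)<1$ instead. A step from any $n\le R_i$ lands above $R_i$ with probability at most $e^{-cR_i}$. By the Borel--Cantelli lemma, almost surely for all large $i$ we have $X_t\le R_i$ for every $t\le e^{cR_i/2}$. Since $R_{i+1}/R_i$ is bounded, $X_t=O(\log t)$.
\end{proof}

\subsection{Drift criteria}
Let $p$ be lattice and fix $\lambda$. Set
\[
b(x)=\lambda G(\lambda x)-1,\qquad s(x)=\lambda W(\lambda x),\qquad s^*=\max s,\qquad K=30B^2\lambda/\lambda_- .
\]
Take $T>0$ with $2T\le\theta_0$ and $8KT<s^*$, and define
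\[
\eta_n=2|b(n)|+3Ts^*,\qquad\eta=\sup_n\eta_n,\qquad U_n=\{y>0:|y-n|\le\eta_nn\}.
\]
Let $\phi\in C^1(0,\infty)$ satisfy $|\phi'|\le T$, and put $\Phi(x)=\int_0^xe^{\phi(y)}dy$. We consider two conditions, each required for some $c>0$, all large $n$ and all $y\in U_n$:
\begin{align}
b(n)+\tfrac12s(n)\phi'(y)&\le-KT^2-c,\label{eq:down}\\
b(n)+\tfrac12s(n)\phi'(y)&\ge KT^2+c.\label{eq:up}
\end{align}

\begin{proposition}\label{prop:drift}
In this setting:
\begin{enumerate}
\item If \eqref{eq:down} holds and $\phi\ge0$, the chain is positive recurrent.
\item If \eqref{eq:down} holds and $\Phi$ is unbounded, the chain is recurrent.
\item If \eqref{eq:up} holds and $\Phi$ is bounded, the chain is transient.
\item If \eqref{eq:up} holds and $\Phi((1+\eta)n_i)-\Phi(n_i)\to0$ for some integers $n_i\to\infty$, the chain is not positive recurrent.
\end{enumerate}
\end{proposition}
We first use the proposition to show that the classical bounds are never sharp.

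\begin{corollary}\label{cor:outer}
If $p$ is lattice, then $\lambda_-<\ls$ and $\lr<\lambda_+$.
\end{corollary}
\begin{proof}
By Lemma \ref{lem:asym}, $G$ attains its maximum $1/\lambda_-$ and its minimum $1/\lambda_+$ at finitely many points per period. Choose a smooth positive $h$-periodic function $\chi$ with $\chi+\chi'=-2$ at the logarithms of these points, and put $V(x)=x\chi(\log x)$. Then $V'$ is bounded. By compactness, there is $\rho\in(0,1/3)$ such that $V'\le-1$ on $[(1-3\rho)x,(1+3\rho)x]$ whenever $\lambda_-G(x)\ge1-\rho$ or $\lambda_+G(x)\le1+\rho$.

For small $\epsilon>0$ take $\lambda=(1+\epsilon^2)\lambda_-$, $\phi(y)=\epsilon V(\lambda y)/\lambda$ and $T=\epsilon\sup|V'|$. If $\lambda_-G(\lambda n)\ge1-\rho$, then $\eta_n\le3\rho$, and the left side of \eqref{eq:down} is at most $\epsilon^2-\frac12\epsilon\min s$. Otherwise it is at most $-\rho+O(\epsilon)$. Since $KT^2=O(\epsilon^2)$, condition \eqref{eq:down} holds for small $\epsilon$. As $\phi\ge0$, the chain is positive recurrent.

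In the same way, $\lambda=(1-\epsilon^2)\lambda_+$ and $\phi(y)=-\epsilon V(\lambda y)/\lambda$ satisfy \eqref{eq:up}. Here $\Phi$ is bounded, so the chain is transient.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:drift}]
Write $Y=Y(\lambda n)$ and $D=Y-n$. Define $\beta_n(\theta)$ by $\log\E e^{\theta D}=n\theta\beta_n(\theta)$, with $\beta_n(0)=\E D/n$. By Lemmas \ref{lem:asym} and \ref{lem:mgf}, uniformly in $|\theta|\le\theta_0$,
\begin{equation}\label{eq:beta}
\big|\beta_n(\theta)-b(n)-\tfrac12\theta s(n)\big|\le K\theta^2+o(1).
\end{equation}
The function $te^{-Tt}$ decreases for $t\ge1/T$. Using $\theta=\pm2T$ in Equation \eqref{eq:beta}, we find for large $n$ that
\begin{equation}\label{eq:tail}
\E\big[|D|e^{T|D|};Y\notin U_n\big]\le\eta_nne^{-T\eta_nn}\,\E e^{2T|D|}\le2\eta n\,e^{-T^2n(s^*-8KT)+o(n)}\longrightarrow0 .
\end{equation}

Let $e_\theta(t)=\int_0^te^{\theta z}dz$, and note that $\E\,e_\theta(D)=e_\theta(n\beta_n(\theta))$. Assume \eqref{eq:down} and take $\theta=\sup_{U_n}\phi'$. On $U_n$, the difference $\phi(y)-\phi(n)-\theta(y-n)$ is nonpositive for $y\ge n$ and nonnegative for $y\le n$. For either sign of $D$, it follows that
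\[
e^{-\phi(n)}\big(\Phi(Y)-\Phi(n)\big)\le e_\theta(D)\qquad\text{on }\{Y\in U_n\}.
\]
Off this event both sides have modulus at most $|D|e^{T|D|}$, so Equation \eqref{eq:tail} applies. By Equation \eqref{eq:beta}, $n\beta_n(\theta)\le-1$ for large $n$, and $e_\theta(-1)\le-1/2$. Hence, for large $n$,
\begin{equation}\label{eq:super}
\E\Phi(Y)-\Phi(n)\le-\tfrac14e^{\phi(n)}.
\end{equation}
Under \eqref{eq:up}, the same argument with $\theta=\inf_{U_n}\phi'$ gives an $n_0$ such that
\begin{equation}\label{eq:sub}
\E\Phi(Y\wedge R)\ge\Phi(n)\qquad\text{for all }n\ge n_0\text{ and }R\in[(1+\eta)n,\infty].
\end{equation}
Indeed, truncation at $R$ has no effect on $\{Y\in U_n\}$, and elsewhere it cannot increase the modulus of the increment.

We now use the standard criteria for irreducible chains \cite[Sec.~2.2]{FMM}. They concern a nonnegative function whose drift is finite everywhere and nonpositive outside a finite set. The chain is positive recurrent if the drift outside that set is bounded away from zero. It is recurrent if the function tends to infinity. It is transient if the function is somewhere smaller than its minimum on that set. Applied to $\Phi$ and to $\Phi(\infty)-\Phi$, these criteria prove statements 1--3.

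For statement 4, put $R_i=(1+\eta)n_i$ and $\Phi_i(y)=\Phi((y\vee n_0)\wedge R_i)$. The drift of $\Phi_i$ is nonnegative at every $n\le n_i$: trivially for $n<n_0$, and by Equation \eqref{eq:sub} otherwise. At $n=1$ it is at least some $c_1>0$, for all large $i$. For $n>n_i$, monotonicity and Equation \eqref{eq:sub} give $\E\Phi_i(Y(\lambda n))\ge\Phi(n_i)$, while $\Phi_i(n)\le\Phi(R_i)$. A bounded function has mean drift zero under an invariant distribution $\pi$. If $\pi$ existed, we would get
\[
0\ge c_1\pi_1-\big(\Phi(R_i)-\Phi(n_i)\big),
\]
which is false for large $i$.
\end{proof}

\subsection{The null recurrent phase}
\begin{proposition}\label{prop:gap}
If $p$ is lattice, then $\ls<\lr$.
\end{proposition}
The idea is as follows. Just below $\ls$, an excursion must be exponentially unlikely to enter a deep well, since it would stay there exponentially long. We show that a small increase of the rate changes this exponent only slightly.

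\begin{proof}
Put $m(x)=\ls xG(\ls x)$. This function is increasing, and $m(e^hx)=e^hm(x)$. By Corollary \ref{cor:outer}, $\lambda_-<\ls<\lambda_+$. So there is $x_0$ with $m(x_0)>x_0$, and $m$ has fixed points. By analyticity there are finitely many in each period.

We take a small $\gamma\in(0,1/9)$ and then a much smaller $\epsilon\in(0,\gamma)$. Finally, $R=x_0e^{ih}$ tends to infinity with $i$. The constants $C$ and $c_0$ depend only on $p$. Terms $O(\cdot)$ may also depend on $\gamma$ and $\epsilon$.

\emph{Step 1: rounding.} Let $[y]$ be the largest point of the grid $\{e^{j\epsilon}:j\ge0\}$ not exceeding $y$. For a rate $\mu$, define $Z^\mu_0=1$ and $Z^\mu_{t+1}=[Y_t(\mu Z^\mu_t)]$. Let $S$ be the set of grid points below $R$. Let $q(\mu)$ be the probability that $Z^\mu$ leaves $S$ before returning to $1$. From now on,
\[
\mu=e^{-\epsilon}\ls,\qquad\lambda=e^{\epsilon}\ls,\qquad\mu'=e^{2\epsilon}\ls .
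\]
Induction on $t$ gives $Z^\mu_t\le X^\mu_t$ and $X^\lambda_t\le e^\epsilon Z^{\mu'}_t$.

It suffices to prove $q(\mu')\to0$. The chain $Z^{\mu'}$ cannot remain in the finite set $S\setminus\{1\}$ forever, so it then returns to $1$ almost surely. As $e^\epsilon<2$, so does $X^\lambda$, and $\lr\ge\lambda>\ls$.

Since $\mu<\ls$, the chain $Z^\mu$ has a finite mean return time to $1$. From any state at least $R$, it enters $S$ in one step with probability at most $\P(Y(\mu R)<e^\epsilon R)$. Now $L(\mu R)/R\to m(e^{-\epsilon}x_0)/x_0$. By Equation \eqref{eq:conc}, this probability is at most $e^{-c_0R}$ for all small $\epsilon$ and large $R$. The mean return time is thus at least $q(\mu)e^{c_0R}$, and
\begin{equation}\label{eq:q}
q(\mu)=O(e^{-c_0R}).
\end{equation}

\emph{Step 2: a random map.} For each $z\in S$, take an independent Poisson sample of users with mean $\mu z$. Let $\sigma(z)$ be its CRI length, rounded down to the grid. Write $\P$ for the law of these samples, and $\P'$ for the law with $\mu'$ in place of $\mu$. Let $E_0$ be the event that $\sigma$ has no cycle in $S$, and $E_1$ the event that it has no cycle in $S\setminus\{1\}$. Loops count as cycles. We claim that
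\begin{equation}\label{eq:forest}
q(\mu)=\P(E_0)/\P(E_1),\qquad q(\mu')=\P'(E_0)/\P'(E_1).
\end{equation}
For $A\subseteq S$, let $Q_A$ be the transition matrix of $Z^\mu$ restricted to $A$. Expanding the determinant gives
\[
\det(I-Q_A)=\sum_{\mathcal C}(-1)^{|\mathcal C|}\,\P(\text{every member of $\mathcal C$ is a cycle of }\sigma),
\]
where $\mathcal C$ runs over families of disjoint directed cycles in $A$. Distinct cycles of a map are disjoint. By inclusion--exclusion, the determinant is therefore the probability that $\sigma$ has no cycle in $A$, and this is positive. The expected number of visits to $1$ before leaving $S$ is $1/q(\mu)=(I-Q_S)^{-1}(1,1)$. Cramer's rule now gives Equation \eqref{eq:forest}, the case of $\mu'$ being identical.

\emph{Step 3: a lower bound for $\P'(E_1)$.} Call $z$ \emph{slow} if $|\log(z/w)|\le\gamma$ for some fixed point $w$ of $m$, or if $z\le z_0$. Here $z_0$ is a large constant chosen below. By compactness, there is $c_\gamma\in(0,\gamma)$ such that $|\log(m(z)/z)|\ge c_\gamma$ for all other $z$.

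Choose $\epsilon$ so small that $\log(m(e^{2\epsilon}z)/m(z))+2\epsilon<c_\gamma$ for all $z$. By Equation \eqref{eq:conc}, we can then choose $z_0$ such that, for $z>z_0$,
\begin{equation}\label{eq:follow}
|\log(\sigma(z)/m(z))|<c_\gamma
\end{equation}
has $\P'$-probability at least $1/2$.

Suppose that the sample is empty at every slow $z\in S$, and that \eqref{eq:follow} holds at all other $z\in S$. We show that $E_1$ occurs. Slow points are mapped to $1$, so they lie on no cycle in $S\setminus\{1\}$. Any other $z$ lies between consecutive fixed points $w<w'$, and $m(z)\in[w,w']$. By \eqref{eq:follow}, $\sigma(z)$ is either slow or in $(w,w')$. A cycle would therefore stay in one such interval. On it, $\sigma(z)-z$ would have the constant nonzero sign of $m(z)-z$, which is impossible.

Each fixed point $w$ accounts for at most $3\gamma/\epsilon$ slow grid points, each at most $e^\gamma w$. The fixed points below $e^\gamma R$ sum to at most $CR$. So the slow points of $S$ sum to at most $C\gamma R/\epsilon+O(1)$. The sample at $z$ is empty with probability $e^{-\mu'z}$, and $|S|=O(\log R)$. By independence,
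\begin{equation}\label{eq:E1}
\P'(E_1)\ge\exp\big(-C\gamma R/\epsilon-O(\log R)\big).
\end{equation}

\emph{Step 4: change of measure.} The total number $N$ of users in all samples is Poisson. Under either law its mean $\Lambda$ is at most $CR/\epsilon$. Multiplying all means by $e^\beta$ produces the density $e^{\beta N-\Lambda(e^\beta-1)}$. Take $\beta=\pm3\epsilon$ and $r=\sqrt\gamma/\epsilon$, so that $r\ge2$ and $r|\beta|\le1$. The $L^r$ norm of the density is
\[
\exp\Big(\Lambda\Big[\frac{e^{r\beta}-1}r-(e^\beta-1)\Big]\Big)\le e^{\Lambda r\beta^2}\le e^{C\sqrt\gamma R}.
\]
With $\alpha=1-1/r$, H\"older's inequality yields
\[
\P'(E_0)\le e^{C\sqrt\gamma R}\,\P(E_0)^\alpha,\qquad\P(E_1)\le e^{C\sqrt\gamma R}\,\P'(E_1)^\alpha .
\]
Combine these bounds with Equation \eqref{eq:forest}, using $\alpha\ge1/2$ and $1-\alpha^2\le2/r$. Equations \eqref{eq:q} and \eqref{eq:E1} then give, after enlarging $C$,
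\[
q(\mu')\le e^{2C\sqrt\gamma R}\,q(\mu)^\alpha\,\P'(E_1)^{\alpha^2-1}\le\exp\big(-\tfrac12c_0R+4C\sqrt\gamma R+O(\log R)\big).
\]
If $\gamma$ is small enough, the right side tends to zero.
\end{proof}
Together with Corollary \ref{cor:outer}, this completes the proof of Theorem \ref{thm1}.

\subsection{The thresholds for $\ps$}\label{sec:numbers}
We prove the first statement of Theorem \ref{thm2}. The law of $Y(x)$ does not depend on $d$, so take $d=2$. Then $h=H=\log2$ and $\omega=9.0647\ldots$. We write $O^*(x)$ for a quantity of modulus at most $x$.

Equation \eqref{eq:f} gives $|\Gamma(1+\ii\omega)|=4.942\ldots\cdot10^{-6}$. The first harmonic of $G\log2$ therefore has amplitude
\[
a=\frac{2|\Gamma(1+\ii\omega)|}{\sqrt{1+\omega^2}}=1.0838\ldots\cdot10^{-6}.
\]
The same formula shows that the higher harmonics contribute $O^*(10^{-12})$, and that $2\sum_{\nu\ge1}|\Gamma(2+\ii\nu\omega)|<9.1\cdot10^{-5}$. Equation \eqref{eq:f} also gives $\int_0^\infty u(y)f(\alpha y)y^{-2}dy=\alpha^2/(1+\alpha)$. Hence
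\[
s_0:=\overline W\log2=\hat g_2(0)=\frac12+\sum_{j\ge1}\frac2{2^j+1}\in(2.028,2.0291).
\]

Let $\lambda=(1+\delta)\log2$ with $|\delta|\le1.21\cdot10^{-7}$. By Lemma \ref{lem:asym},
\[
b(x)=b_0(x)+O^*(2\cdot10^{-12}),\qquad s(x)=s_0\big(1+O^*(10^{-4})\big),
\]
where $b_0(x)=\delta+a\cos(\omega\log x+\vartheta)$ for some phase $\vartheta$. With $\gamma=10^{-9}$, define
\[
\phi_\pm(x)=-\frac2{s_0}\int_0^x\big(b_0(y)\pm\gamma\big)\,dy=-\frac{2x}{s_0}\big(\delta\pm\gamma+\kappa\cos(\omega\log x+\vartheta')\big).
\]
The second form follows from $\int_0^xy^{\ii\omega}dy=x^{1+\ii\omega}/(1+\ii\omega)$.

In Proposition \ref{prop:drift} we may take $T=1.21\cdot10^{-6}$. Since $B=4$, we have $K<500$, $KT^2<7.4\cdot10^{-10}$ and $\eta<10^{-5}$. For $y\in U_n$,
\[
|b_0(y)-b_0(n)|\le a\omega|\log(y/n)|<10^{-10}.
\]
Consequently,
\[
b(n)+\tfrac12s(n)\phi_\pm'(y)=\mp\gamma+O^*\big(2\cdot10^{-12}+10^{-10}+1.21\cdot10^{-10}\big).
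\]
The error and $KT^2$ add up to less than $0.97\gamma$. So $\phi_+$ satisfies \eqref{eq:down}, and $\phi_-$ satisfies \eqref{eq:up}. We apply the four statements of Proposition \ref{prop:drift} in turn.
\begin{enumerate}
\item For $\delta=-\kappa-\gamma$, we have $\phi_+\ge0$. The chain is positive recurrent.
\item For $\delta=\kappa-1.1\gamma$, the function $\phi_+$ is positive on intervals of unbounded length, around the points where the cosine is $-1$. The chain is recurrent.
\item For $\delta=\kappa+1.1\gamma$, we have $\phi_-(x)\le-0.2\gamma x/s_0$. The chain is transient.
\item For $\delta=-\kappa+1.1\gamma$, let $x_i\to\infty$ be points where the cosine is $1$, and put $n_i=\lceil x_i\rceil$. For large $i$, the cosine exceeds $1-10^{-8}$ on $[n_i,(1+\eta)n_i]$. There $\phi_-(x)\le-0.1\gamma x/s_0$, so the chain is not positive recurrent.
\end{enumerate}
Thus $\ls$ and $\lr$ lie within $1.1\gamma\log2<7.7\cdot10^{-10}$ of $(1-\kappa)\log2$ and $(1+\kappa)\log2$, respectively. As $\kappa\log2=8.23\ldots\cdot10^{-8}$, we have $\ls<\log2<\lr$. \qed

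\begin{corollary}\label{cor:sta}
For the fair binary STA with gated access and Poisson arrivals, the thresholds for positive recurrence and recurrence are $\ls(\ps)/2$ and $\lr(\ps)/2$.
\end{corollary}
\begin{proof}
The STA uses the initial slot and two further slots for each cell holding at least two users. Its CRI length is therefore $2Y-1$. Writing its chain as $2X'_t-1$, we have $X'_{t+1}=Y_t(\lambda(2X'_t-1))$. So $X'$ is dominated by $X^{2\lambda}$.

Conversely, let $\mu<2\lambda$ and choose $n_0$ with $\mu n\le\lambda(2n-1)$ for $n\ge n_0$. Start $X'$ at $n_0$ and $X^\mu$ anywhere in $[1,n_0]$. Then $X^\mu\le X'$ up to and including the return of $X'$ to $[1,n_0]$. Hence recurrence and positive recurrence each pass from $X'$ to $X^\mu$.
\end{proof}

\subsection{Optimization}\label{sec:opt}
It remains to prove statements 2 and 3 of Theorem \ref{thm2}. For $\xi\ge9$, Equation \eqref{eq:f} gives $|\Gamma(1+\ii\xi)|/|1+\ii\xi|\le e^{-\pi\xi/2}$. If $p$ has span $h\le\log2$, then Equation \eqref{eq:G} and Lemma \ref{lem:first} yield
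\begin{equation}\label{eq:sandwich}
\frac{\lambda_0}{1+3e^{-\pi^2/h}}\le\ls\le\frac{\lambda_0}{1-3e^{-\pi^2/h}} .
\end{equation}

Fix $h_0>0$. Only finitely many lattice vectors have span at least $h_0$ and all entries at least $2^{-d}$. Indeed, in $p_j=e^{-k_jh}$ the integers $k_j$ are then bounded, and they determine $h$ through $\sum_jp_j=1$. So the span tends to zero along lattice vectors $p\to\ps$ with $p\ne\ps$. For non-lattice $p$ we have $\ls=\lambda_0$. Since $\lambda_0$ is continuous, Equation \eqref{eq:sandwich} gives $\ls(p)\to\log2>\ls(\ps)$. This is statement 2.

Now let $d=2$ and $p\ne\ps$, so that $\lambda_0=H<\log2$. If $p$ is not lattice, then $\ls=H$. If $p$ has span $h$, then $h\le-\log\max_jp_j<\log2$ and $|\log(p_1/p_2)|\ge h$. Hence $|p_1-\frac12|\ge\frac12\tanh(h/2)\ge h/5$, and Pinsker's inequality gives $H\le\log2-2h^2/25$. Also $3e^{-\pi^2/h}\le18h^3/\pi^6\le h^2/25$. Equation \eqref{eq:sandwich} now shows $\ls<\log2$. Together with statements 1 and 2, this proves statement 3. \qed

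\section{Discussions and Conclusion}\label{sec:conclusion}
For gated SICTA with Poisson arrivals and positive splitting probabilities, an interval of null recurrence exists exactly when the splitting vector is lattice. At $\ps$ this interval contains $\log2$, and every sufficiently small perturbation of $\ps$ raises the MST. Throughout $(\lambda_-,\lambda_+)$ the CRI lengths grow at most logarithmically, even when the chain is transient, so these phases would be hard to distinguish by simulation.

Three questions remain open. We have not classified the chain at $\ls$ and $\lr$ themselves. For a general lattice vector we prove the strict ordering of the thresholds but give no formula for them. Finally, we expect $\ls(p)<\log2$ for every $p$ and every $d$, but we have proved this for all $p$ only when $d=2$.

\end{document}
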